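# INSTRUMENTED HYBRID PCA: THE VALUE OF UNLABELED OBSERVATIONS UNDER BATCH EFFECTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Batch effects distort principal component analysis (PCA), and centering removes them only from observations whose batch is known. We determine how much the other observations are worth. In a Gaussian factor model with $K$ batches, $N$ observations in dimension $p\le N$, and any number $m$ of batch labels, we find the minimax risk for the shared factor loading space up to constants. The size, direction, and separation of the batch effects are unrestricted. When $m\ge\sqrt{Np}$ and the factors have constant strength, the risk is that of PCA on
$$N^{1/(2K-1)}\,m^{1-1/(2K-1)}$$
fully labeled observations. The two kinds of observations therefore combine through a geometric mean, and together they can be polynomially more accurate than either kind alone. Averaging their covariance matrices cannot achieve this gain, whatever the weight. We attain it in polynomial time with instrumented hybrid PCA, which enlarges a preliminary subspace by a bounded number of Fourier-weighted sample means. We also obtain the boundary for detecting factors and the minimax rate for an unstructured within-batch covariance. The exponent depends on the batch proportions: two equally likely batches give effective sample size $N^{1/3}m^{2/3}$, whereas two unequal batches give $\sqrt{Nm}$ in high dimensions.

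## 1 INTRODUCTION

PCA is often applied to data pooled from several batches, with the aim of recovering the variation they share. If the batch of an observation is unknown, its batch effect cannot be subtracted and may be mistaken for a factor. Anonymous (2027) formulated this problem as a partially labeled factor model and asked how the unlabeled observations should be used. We determine, up to constants, the best accuracy that any use of them can give when the model is Gaussian.

The data are independent observations from $K$ populations,
$$x_i=\mu_{g_i}+y_i,\qquad \mathbb P\{g_i=k\}=\pi_k,\qquad i=1,\dots,N. \tag{1}$$
The vectors $y_i\in\mathbb R^p$ are centered, have covariance $\Sigma$, and are independent of the memberships $g_i$. Only $g_1,\dots,g_m$ are observed. In the factor model,
$$y_i=Uf_i+z_i,\qquad \Sigma=I_p+U\Theta U^\top,\qquad \Theta=\operatorname{diag}(\theta_1,\dots,\theta_r). \tag{2}$$
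Here $U$ has orthonormal columns, and the scores $f_i$ and the noise $z_i$ are independent with covariances $\Theta$ and $I_p$. The target is the projector $P_s=UU^\top$.

Let $S_{\rm lab}$ be the covariance of the labeled observations after centering within populations, and let $S_{\rm mix}$ be the sample covariance of the others. Weighted hybrid PCA (Anonymous, 2027) uses the eigenvectors of
$$S_\alpha=\alpha S_{\rm lab}+(1-\alpha)S_{\rm mix},\qquad \alpha\in[0,1]. \tag{3}$$
Its analysis takes both sample sizes proportional to $p$. When the batch effects are asymptotically orthogonal to $U$, its weight minimizes the error among weights that create no spurious components. This leaves open what happens without orthogonality, when labels are scarce, and outside the family (3).

The answer is governed by the function
$$G(M)=N^{1/D}M^{1-1/D},\qquad D=2K-1. \tag{4}$$
A rough calculation shows where it comes from. Suppose the batch effects have size $\delta$. Labels determine them to accuracy $\sqrt{p/m}$, and so determine their contribution to the covariance to accuracy $\delta\sqrt{p/m}$. Without labels, a batch effect is distinguished from a Gaussian factor by its higher moments. A variable with $K$ values can match $2K-1$ Gaussian moments, which leads to accuracy $\delta^{1-D}\sqrt{p/N}$. Labels thus handle small batch effects, and unlabeled observations handle large ones. The two errors cross at $\sqrt{p/G(m)}$.

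Related work has settled several endpoint cases. With all labels, the problem is ordinary PCA (Cai et al., 2013; 2015). With no labels, (1) is a mixture with unknown common covariance. Wu & Yang (2020) found the rate $N^{-1/(2K)}$ for the variance in one dimension. Bui (2026) obtained the spectral norm rate $(p/N)^{1/(2K)}$ for bounded means in any dimension. Doss et al. (2023) treated the mixing distribution when the covariance is known. These results do not use labels or estimate a loading space in the presence of a mixture. Mean-shift PCA (Li et al., 2026) separates factors from mean shifts without labels, assuming randomly oriented shifts. The relative value of labeled and unlabeled observations is a classical question in classification (Castelli & Cover, 1996). For symmetric two-component Gaussian mixtures, Ţifrea et al. (2023) showed that no semi-supervised method improves on the better of the supervised and unsupervised rates. We show that the opposite holds for within-population structure.

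Our main result gives the minimax risk for $P_s$ for every $m$, including weak factors, with no logarithmic gap. We then treat the number of factors, unstructured covariances, and prescribed population proportions. To our knowledge, the factor model rate is new even for $m=0$. The key steps are a comparison inequality that combines label and moment information (Lemma 2) and a one-step correction of a preliminary subspace (Lemma 4).

Several ingredients come from earlier work. Reducing a mixture to bounded dimension by PCA follows Doss et al. (2023). Squared polynomials vanishing on the atoms, and lower bounds from Gauss quadrature, follow Lindsay (1989) and Wu & Yang (2020). Grouping atoms by scale appears in Heinrich & Kahn (2018). Blanchard et al. (2006) used the identity of Stein (1981) to construct vectors near an unknown subspace, and Liu & Zhang (2026) used Fourier measurements for mixtures with a common covariance.

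**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\lambda_j$ the $j$th largest eigenvalue. We write $P^\perp=I-P$, $a\vee b=\max(a,b)$, and $a\wedge b=\min(a,b)$. The circle $\mathbb R/2\pi\mathbb Z$ is $\mathbb T$, and $W_1$ is the Wasserstein distance for its arc length. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the fixed quantities $K,r,B,\pi_0$ of Section 3.

## 2 INSTRUMENTED HYBRID PCA

The procedure takes as inputs $K$, the number of factors $r$, and a bound $B$ on $\|\Sigma\|$. For selecting the number of factors, $r$ need only be an upper bound. We split the data into three disjoint folds. Each has $N'=\lfloor N/3\rfloor$ observations, of which $m'=\lfloor m/3\rfloor$ are treated as labeled.

**Algorithm 1** Instrumented hybrid PCA

1. On fold 1, let $V_0$ be the span of the available labeled population means and the leading $(r+K)\wedge p$ eigenvectors of $\sum_i x_ix_i^\top$.
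2. On fold 2, compute the vectors (5) for $0\le j\le K$ and each $v$ in an orthonormal basis of $V_0$. Add their real and imaginary parts to $V_0$ to obtain $V_1$.
3. On fold 3, compute $\widehat\Sigma_1$ from (6) and (7).
4. Return the projector $\widehat P$ onto the leading $r$ eigenvectors of $\widehat\Sigma_1$.

Write $P_0,P_1$ for the projectors onto $V_0,V_1$. Both spaces have dimension at most $C$. The vectors in step 2 are
$$\widehat h_j(v)=\frac1{N'}\sum_{i\in\text{fold 2}}x_i\,e^{\mathrm i j v^\top x_i}. \tag{5}$$
A suitable trigonometric polynomial in $v^\top x$ acts as an instrument: it is correlated with the within-population variation and almost uncorrelated with the membership. The algorithm does not have to find this polynomial, since $V_1$ contains the weighted mean for every choice of it.

To define step 3, fix a unit vector $v$ and put $t_i=v^\top x_i$ on fold 3. Let
$$\widehat\varphi_j=\frac1{N'}\sum_ie^{\mathrm i jt_i},\qquad \widetilde\nu=\sum_{k:\,m_k>0}\frac{m_k}{m'}\,\delta_{\bar t_k\bmod 2\pi},\qquad \varphi_j(\nu,s)=e^{-j^2s/2}\int e^{\mathrm i jt}\,d\nu(t),$$
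where $m_k$ and $\bar t_k$ are the number and the mean of the labeled $t_i$ from population $k$. Minimize
$$J(\nu,s)=\sqrt{N'}\max_{1\le j\le K}|\widehat\varphi_j-\varphi_j(\nu,s)|+\sqrt{m'}\,W_1(\nu,\widetilde\nu) \tag{6}$$
to within additive error one, over $s\in[0,B]$ and probability measures $\nu$ on $\mathbb T$ with at most $K$ atoms. The second term is omitted if $m'=0$. Call the fitted variance $\widehat s(v)$. Working modulo $2\pi$ is what permits unbounded intercepts.

For an orthonormal basis $(w_a)$ of $V_1$, let $\widehat\Sigma_1$ be the symmetric matrix that vanishes on $V_1^\perp$ and has entries
$$w_a^\top\widehat\Sigma_1w_a=\widehat s(w_a),\qquad w_a^\top\widehat\Sigma_1w_b=\widehat s\Big(\frac{w_a+w_b}{\sqrt2}\Big)-\frac{\widehat s(w_a)+\widehat s(w_b)}2\quad(a\ne b). \tag{7}$$
Given a threshold $\tau>0$, we estimate the number of factors by
$$\widehat r=\#\{j:\lambda_j(\widehat\Sigma_1)>1+\tau\}. \tag{8}$$

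The objective (6) is $C\sqrt N$-Lipschitz in $2K$ bounded parameters, so a grid of $O(N^K)$ points suffices. For fixed $K$ and $r$, the running time is polynomial in $N$ and $p$.

## 3 THEORETICAL GUARANTEES

The Gauss–Hermite distribution is the unique $K$-point distribution whose first $2K-1$ moments are those of $N(0,1)$. For $K=2$ it is uniform on $\{-1,1\}$. Fix $K\ge2$, $r\ge1$, $B\ge2$, and any $\pi_0>0$ not exceeding the smallest Gauss–Hermite weight.

**Assumption 1.** *The data follow (1) with $y_i\sim N(0,\Sigma)$, $\|\Sigma\|\le B$, and $\min_k\pi_k\ge\pi_0$. Moreover, $2\le p\le N$ and $0\le m\le N$.*

**Assumption 2.** *The covariance has the form (2), with $r<p$ and $\theta_1\ge\dots\ge\theta_r\ge\theta$ for some $\theta\in(0,1]$.*

Let $\mathcal C$ be the class of models satisfying Assumption 1, and let $\mathcal F_r(\theta)$ be the subclass satisfying Assumption 2. The class $\mathcal F_0$ has $\Sigma=I_p$. The intercepts $\mu_k\in\mathbb R^p$ are arbitrary in every class, and $\theta$ may depend on $N$. Define
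$$M_0=m\vee N^{1/(2K)},\qquad M_1=m\vee\sqrt{Np},\qquad M_2=m\vee p\,(N/p)^{1/(2K)},\qquad N_j=G(M_j).$$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\inf_{\widehat P}\sup_{\mathcal F_r(\theta)}\mathbb E\|\widehat P-P_s\|_F^2\ \asymp\ 1\wedge\left\{\Big(\frac{p}{\theta^2N_1}\wedge\frac1\theta\sqrt{\frac pN}\Big)+\frac1{\theta^2N_0}\right\}.$$
*The infimum is over all estimators, and Algorithm 1 attains the rate. In particular, if $\theta=1$ and $m\ge\sqrt{Np}$, the minimax risk is of order*
$$\frac{p}{N^{1/(2K-1)}\,m^{1-1/(2K-1)}}.$$

**Remark 1.** *Take $\theta=1$. The labeled observations alone give risk $1\wedge p/m$. All $N$ observations without labels give*
$$(p/N)^{K/(2K-1)}+N^{-1/K}.$$
*The combined risk is of smaller order than both whenever $\sqrt{Np}\ll m\ll N$. For example, let $K=2$, $N=p^4$, and $m=p^3$. Each source alone gives $p^{-2}$, their combination gives $p^{-7/3}$, and complete labeling gives $p^{-3}$.*

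We next determine how weak a factor can be and still be told apart from a batch effect.

**Theorem 2.** *Let $\vartheta=\sqrt{p/N}+N_0^{-1/2}$ and $0<\tau\le\theta/4$. For every $0\le r'\le r$ and every model in $\mathcal F_{r'}(\theta)$, the estimator (8) satisfies*
$$\mathbb P\{\widehat r\ne r'\}\le C\vartheta^2/\tau^2.$$
*Conversely, for every test of $\mathcal F_0$ against $\mathcal F_1(\theta)$, the two worst-case error probabilities sum to at least $1-C\theta/\vartheta$.*

**Remark 2.** *The number of factors can therefore be selected consistently, uniformly over these classes, if and only if $\theta/\vartheta\to\infty$. The boundary has the oracle order $\sqrt{p/N}$ exactly when $N_0\gtrsim N/p$. No labels are needed for this if $p\ge N^{1-1/K}$. In contrast, the oracle estimation rate $p/N$ at $\theta=1$ requires $m\vee p\asymp N$.*

The geometric mean does not depend on the factor structure.

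**Theorem 3.** *Under Assumption 1,*
$$\inf_{\widehat\Sigma}\sup_{\mathcal C}\mathbb E\|\widehat\Sigma-\Sigma\|^2\ \asymp\ \frac p{N_2}=\frac{p}{N^{1/(2K-1)}m^{1-1/(2K-1)}}\wedge\Big(\frac pN\Big)^{1/K}.$$
*The rate is attained in polynomial time whenever $m\ge p(N/p)^{1/(2K)}$.*

**Remark 3.** *At $m=0$ this is the rate of Bui (2026), here without a bound on the means. Labels begin to improve it at $m\asymp p(N/p)^{1/(2K)}$, and from that point on our estimator is efficient. Below that point our estimator for unstructured $\Sigma$ takes time exponential in $p$.*

The lower bounds above use Gauss–Hermite proportions. To see what happens for other proportions, fix a probability vector $\boldsymbol\pi$ with positive entries. Let $R(\boldsymbol\pi)$ be the minimax risk in Theorem 1 when $\theta=1$ and the proportions are known to equal $\boldsymbol\pi$.

**Theorem 4.** *With constants that may depend on $\boldsymbol\pi$,*
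$$\frac{c\,p}{N^{1/K}M_1^{1-1/K}}\le R(\boldsymbol\pi)\le C\Big(\frac p{N_1}+\frac1{N_0}\Big).$$
*If $K=2$ and $p\ge N^{1/3}$, then*
$$R(\boldsymbol\pi)\asymp\begin{cases}p\,N^{-1/3}M_1^{-2/3},&\pi_1=\pi_2,\\ p\,N^{-1/2}M_1^{-1/2},&\pi_1\ne\pi_2.\end{cases}$$
*Algorithm 1 attains both rates without knowing $\boldsymbol\pi$.*

**Remark 4.** *For $m\ge\sqrt{Np}$ and any proportions, the effective sample size thus lies between two geometric means, with exponents $1/(2K-1)$ and $1/K$ on $N$. Two equally likely batches are harder than two unequal ones because their effect has no skewness.*

## 4 COMPARISONS

### 4.1 Covariance weighting

Without orthogonality between batch effects and factors, no weight in (3) improves on the rate obtained by discarding the unlabeled observations.

**Proposition 1.** *Consider the model in $\mathcal F_1(1)$ with $U=e_1$, $\theta_1=1$, $\pi_k=1/K$, and $\mu_k=k(e_1+e_2)$. Let $p$ be sufficiently large and $m\wedge(N-m)\ge p$. If $\widehat P$ projects onto any set of eigenvectors of $S_\alpha$, where both $\alpha$ and the set may depend on the data, then $\mathbb E\|\widehat P-P_s\|_F^2\ge cp/m$.*

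For $m\ge\sqrt{Np}$, the risk of Algorithm 1 is smaller by a factor of order at least $(N/m)^{1/(2K-1)}$. When $m\asymp N\asymp p$, this factor is a constant, and our rates do not refine the exact limits of Anonymous (2027).

### 4.2 Non-Gaussian factor scores

Weighted hybrid PCA needs only moment conditions. The gain in Theorem 1 is not available under such conditions, because a factor can then have the same distribution as a batch effect.

**Proposition 2.** *Let $K=2$, $\pi_1=\pi_2$, $r=1$, and $2\le p\le N$. Suppose the noise is standard Gaussian and the factor scores are uniform on $\{-1,1\}$. The minimax risk for $P_s$ over all loadings and intercepts is at least $cp/M_1$.*

## 5 CONCLUSION

Under arbitrary batch effects in a Gaussian factor model, labeled and unlabeled observations combine through a weighted geometric mean of their sample sizes. The worst-case weight is the reciprocal of the number of Gaussian moments that $K$ batches can imitate. Instrumented hybrid PCA attains the minimax rate and the detection boundary for every number of labels. Our constants are not optimized and may grow quickly with $K$. The sharp exponent for prescribed proportions remains open in general when $K\ge3$.

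## A PROOFS FOR INSTRUMENTED HYBRID PCA

The upper bounds are trivial for bounded $N$, so we take $N$ large when proving them. Set $\delta_j=(M_j/N)^{1/(2D)}\le1$. Since $D+1=2K$, the definitions give
$$N\delta_j^{2D}=M_j,\qquad N_j=M_j/\delta_j^2\le N,\qquad M_0^{-1/2}\le\delta_0,\qquad \sqrt{p/M_2}\le\delta_2. \tag{9}$$
We use three standard facts.

**(F1)** For $n\le N$ independent vectors $y_i\sim N(0,\Sigma)$ with $\|\Sigma\|\le B$ and $p\le N$, we have $\mathbb E\|\sum_i(y_iy_i^\top-\Sigma)\|^2\le CNp$ (Vershynin, 2018, Theorem 4.6.1).

**(F2)** The leading rank-$r$ spectral projectors of symmetric matrices $A$ and $A+E$ differ in Frobenius norm by at most $C\|E\|/\{\lambda_r(A)-\lambda_{r+1}(A)\}$ (Yu et al., 2015, Theorem 2).

**(F3)** There is an absolute $c_0>0$ with the following property. Let laws $\mathbb P_w$ be indexed by the unit vectors of $\mathbb R^n$, with $\mathrm{KL}(\mathbb P_w\|\mathbb Q)\le c_0n$ for a common law $\mathbb Q$. If the targets for $w$ and $w'$ are at distance at least $\epsilon\|w-w'\|$, the minimax squared error is at least $c\epsilon^2$. For large $n$ this is Fano's inequality on a $1/2$-packing of the sphere. For bounded $n$ it follows from Pinsker's inequality and the two-point bound for $\pm w$ (Tsybakov, 2009, Chapter 2).

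**Lemma 1.** *There is a constant $\gamma=\gamma(K)\in(0,1/(80K)]$ such that the following holds. Let $\nu$ be a probability measure on $\mathbb T$ with at most $K$ atoms, one of them at $0$, and let $\delta\in(0,1]$. There are $\ell\in[\gamma^K\delta,\gamma\delta]$ and real trigonometric polynomials $q,\psi$ of degree at most $K$, with coefficients bounded by $C\delta^{1-D}$, such that:*

1. *$q\ge0$ on $\mathbb T$, and $q=\psi=\psi'=0$ at every atom outside $[-\ell,\ell]$;*
2. *$q(0)=q'(0)=\psi(0)=0$, and $q''$ and $\psi'$ take values in $[1/2,2]$ on $[-3\ell,3\ell]$.*

*Proof of Lemma 1.* Represent the atoms in $(-\pi,\pi]$. At most $K-1$ are nonzero. Hence one of the $K$ disjoint sets $\{\gamma^j\delta<|a|\le\gamma^{j-1}\delta\}$, $1\le j\le K$, contains no atom. Put $\ell=\gamma^j\delta$ for this $j$, and define
$$\Gamma(t)=\prod_{a:\,|a|>\ell}\{\cos(t/2)-\cot(a/2)\sin(t/2)\}^2,\qquad q(t)=(1-\cos t)\Gamma(t),\qquad \psi(t)=\Gamma(t)\sin t,$$
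where the product is over atoms. Each squared factor is a trigonometric polynomial of degree one with a double zero at $a$. For these atoms, $|\cot(a/2)|\le2/|a|\le2\gamma/\ell$. There are at most $K-1$ factors, which gives the degree bound, the coefficient bound, and part 1.

On $[-3\ell,3\ell]$, each expression in braces is $1+O(\gamma)$. Its first two derivatives are $O(\gamma/\ell)$, because $\ell\le\gamma$. Therefore $\Gamma-1$, $\ell\Gamma'$, and $\ell^2\Gamma''$ are $O(\gamma)$, with constants depending only on $K$. It follows that
$$q''=\Gamma\cos t+2\Gamma'\sin t+\Gamma''(1-\cos t)=1+O(\gamma),\qquad \psi'=\Gamma\cos t+\Gamma'\sin t=1+O(\gamma).$$
A sufficiently small $\gamma$ gives part 2. □

**Lemma 2.** *Let $\nu,\nu'$ be probability measures on $\mathbb T$ with at most $K$ atoms, and let $s,s'\in[0,B]$. If $\max_{1\le j\le K}|\varphi_j(\nu,s)-\varphi_j(\nu',s')|\le\eta$ and $W_1(\nu,\nu')\le\omega$, then*
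$$|s-s'|\le C\min\{\eta^{1/K},\ \eta+\eta^{1/D}\omega^{1-1/D}\}.$$

*Proof of Lemma 2.* By symmetry assume $\Delta=s'-s>0$. Rotate both measures so that $\nu$ has an atom of mass at least $1/K$ at $0$. Let $(X,X')$ be an optimal coupling of $\nu$ and $\nu'$, and let $Z\sim N(0,1)$ be independent of it. The Fourier coefficients of $X$ and $X'+\sqrt\Delta Z$ differ by at most $e^{K^2B/2}\eta$ up to order $K$. Thus every trigonometric polynomial $q$ of degree at most $K$ with coefficients bounded by $L$ satisfies
$$|\mathbb E\{q(X'+\sqrt\Delta Z)-q(X)\}|\le CL\eta. \tag{10}$$

First apply (10) to $\prod_a\sin^2((t-a)/2)$, the product being over the atoms of $\nu$. The density of $X'+\sqrt\Delta Z$ on $\mathbb T$ is at most $C\Delta^{-1/2}$. With probability at least $1/2$, this variable is therefore at distance at least $c\sqrt\Delta$ from every atom. Hence
$$\eta\ge c\Delta^K, \tag{11}$$
which proves the first bound.

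For the second bound, set $\delta=1\wedge(\Delta/\omega)$. It suffices to prove
$$\eta\ge c\Delta\delta^{D-1}. \tag{12}$$
Take $\ell$ and $q$ from Lemma 1, and put $T=\ell/\sqrt\Delta$. Fix an absolute $T_0\ge1$ such that
$$\tfrac14\mathbb E[Z^2\mathbf 1_{\{|Z|\le t\}}]-4t^2\,\mathbb P\{|Z|>t\}\ge\tfrac18\qquad\text{for all }t\ge T_0.$$
If $T<T_0$, then $\Delta\ge c\delta^2$, and (11) implies (12).

Suppose $T\ge T_0$. On $[-3\ell,3\ell]$ we have $q(t)\le t^2$ and $|q'(t)|\le2|t|$. For $|t|\le2\ell$, use Taylor's theorem on $\{|Z|\le T\}$ and $q\ge0$ on its complement. The linear term vanishes by symmetry, so
$$\mathbb Eq(t+\sqrt\Delta Z)\ge q(t)\,\mathbb P\{|Z|\le T\}+\frac\Delta4\mathbb E[Z^2\mathbf 1_{\{|Z|\le T\}}]\ge q(t)+\frac\Delta8.$$
Write $\operatorname{dist}$ for arc length. The conditional expectation of $q(X'+\sqrt\Delta Z)-q(X)$ given $(X,X')$ is then at least

- $0$, if $|X|>\ell$;
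- $-\ell^2\ge-\ell\operatorname{dist}(X,X')$, if $|X|\le\ell$ and $|X'|>2\ell$;
- $\Delta/8-4\ell\operatorname{dist}(X,X')$, if $|X|\le\ell$ and $|X'|\le2\ell$.

By Markov's inequality, the last case has probability at least $1/K-\omega/\ell$. Also $\ell\omega\le\gamma\delta\omega\le\gamma\Delta$, and so $\omega/\ell\le\gamma/T^2\le\gamma$. Consequently,
$$\mathbb E\{q(X'+\sqrt\Delta Z)-q(X)\}\ge\frac\Delta8\Big(\frac1K-\gamma\Big)-4\gamma\Delta\ge\frac\Delta{16K}.$$
Now (10) with $L=C\delta^{1-D}$ gives (12). □

**Lemma 3.** *Under Assumption 1, $\zeta=\|\widehat\Sigma_1-P_1\Sigma P_1\|$ satisfies $\mathbb E\zeta^2\le C/N_0$.*

*Proof of Lemma 3.* Condition on the first two folds and fix a unit vector $v$. Let $s=v^\top\Sigma v$, and let $\nu$ be the law of $v^\top\mu_g$ modulo $2\pi$. Each $\widehat\varphi_j$ has mean $\varphi_j(\nu,s)$ and variance at most $1/N'$. If $m'\ge1$, moving first the atoms and then the weights gives
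$$W_1(\nu,\widetilde\nu)\le\frac1{m'}\sum_k\Big|\sum_{i\text{ labeled}:\,g_i=k}v^\top y_i\Big|+C\sum_k\Big|\frac{m_k}{m'}-\pi_k\Big|.$$
The right side has second moment at most $C/m'$. Thus $T=1+J(\nu,s)$ satisfies $\mathbb ET^2\le C$.

The objective is at most $T$ at both the true and the fitted parameters. Lemma 2 therefore applies with $\eta=2T/\sqrt{N'}$ and, if $m'\ge1$, with $\omega=2T/\sqrt{m'}$. Its first bound gives $|\widehat s(v)-s|\le CTN^{-1/(2K)}$. For $m\ge3$, its second bound gives $|\widehat s(v)-s|\le CT\,G(m)^{-1/2}$. Since $G(N^{1/(2K)})=N^{1/K}$, we obtain $\mathbb E|\widehat s(v)-s|^2\le C/N_0$. Only boundedly many directions occur in (7), and the lemma follows. □

In the next two lemmas, put $\rho=\max_k\|P_0^\perp\mu_k\|$.

**Lemma 4.** *Under Assumption 1, let $\mathcal E$ be an event determined by fold 1. If $\mathbb E[\mathbf 1_{\mathcal E}\rho^2]\le Cp/M$ for some $M\in[1,N]$, then*
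$$\mathbb E\big[\mathbf 1_{\mathcal E}\|P_1^\perp\Sigma P_0\|^2\big]\le Cp/G(M).$$

*Proof of Lemma 4.* Let $h_j(v)=\mathbb E[xe^{\mathrm ijv^\top x}]$ for fixed $v$. Let $\eta$ be the maximum of $\|P_0^\perp\{\widehat h_j(v)-h_j(v)\}\|$ over the pairs $(j,v)$ in step 2. Independence of the folds gives
$$\mathbb E[\eta^2\mid\text{fold 1}]\le C(p+\rho^2)/N,$$
so $\mathbb E[\mathbf 1_{\mathcal E}\eta^2]\le Cp/N$. By construction, $P_1^\perp\widehat h_j(v)=0$ and $P_1^\perp=P_1^\perp P_0^\perp$. Also $h_{-j}=\overline{h_j}$. Therefore $\|P_1^\perp h_j(v)\|\le\eta$ for $|j|\le K$.

Fix a basis vector $v$ of $V_0$, and write $s=v^\top\Sigma v$ and $a_k=v^\top\mu_k$. Differentiating the Gaussian characteristic function gives
$$h_j(v)=e^{-j^2s/2}\sum_k\pi_ke^{\mathrm ija_k}(\mu_k+\mathrm ij\,\Sigma v).$$
Hence, for every $\psi(t)=\sum_{|j|\le K}\beta_je^{\mathrm ijt}$,
$$\Big\{\sum_k\pi_k\psi'(a_k)\Big\}\Sigma v=\sum_{|j|\le K}\beta_je^{j^2s/2}h_j(v)-\sum_k\pi_k\psi(a_k)\mu_k. \tag{13}$$
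Apply Lemma 1 to the law of $a_g$ on $\mathbb T$, with the origin moved to its heaviest atom. The resulting $\psi$ satisfies
$$\sum_k\pi_k\psi'(a_k)\ge\frac1{2K},\qquad \max_k|\psi(a_k)|\le\delta,\qquad \max_j|\beta_j|\le C\delta^{1-D}. \tag{14}$$
Multiply (13) by $P_1^\perp$. Since $V_0$ has bounded dimension,
$$\|P_1^\perp\Sigma P_0\|\le C(\eta\delta^{1-D}+\rho\delta)\qquad\text{for every }\delta\in(0,1].$$
Choose $\delta=(M/N)^{1/(2D)}$, square, and take expectations on $\mathcal E$. □

**Lemma 5.** *(a) Under Assumption 1, if $m\ge N^{1/(2K)}$, there is an event $\mathcal L$ determined by fold 1 with $\mathbb P(\mathcal L^c)\le C/N$ and $\mathbb E[\mathbf 1_{\mathcal L}\rho^4]\le C(p/m)^2$.*

*(b) For a model in $\mathcal F_{r'}(\theta)$ with $r'\le r$, put $\kappa=\|P_0^\perp U\|^2$. There is an event $\mathcal E$ determined by fold 1 such that*
$$\mathbb P(\mathcal E^c)\le\frac CN,\qquad \mathbb E[\mathbf 1_{\mathcal E}\kappa^2]\le\frac{Cp}{\theta^2N},\qquad \mathbb E[\mathbf 1_{\mathcal E}\rho^2]\le\frac{Cp}{M_1}.$$

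*Proof of Lemma 5.* For (a), let $\mathcal L$ be the event that every population has at least $\pi_0m'/2$ labeled observations in fold 1. Hoeffding's inequality gives $\mathbb P(\mathcal L^c)\le Ke^{-cm}\le C/N$. The labeled means $\bar x_k$ belong to $V_0$, so $\rho\le\max_k\|\bar x_k-\mu_k\|$ on $\mathcal L$. Given the memberships, these errors are centered Gaussian vectors with covariance at most $CI_p/m$. This proves (a).

For (b), write the fold 1 data matrix as $X=AF^\top+Z$. Here $A=(U\Theta^{1/2},\mu_1,\dots,\mu_K)$, the rows of $F$ are $(\Theta^{-1/2}f_i,e_{g_i})$, and $Z$ is an independent standard Gaussian matrix. We have $\mathbb EF^\top F/N'\succeq\pi_0I$. By Chebyshev's inequality, the event $\mathcal E_0=\{F^\top F/N'\succeq\pi_0I/2\}$ has probability at least $1-C/N$.

Condition on $F$ in this event, and let $\Pi$ project onto its column space. Then
$$\frac{XX^\top}{N'}=\frac{X\Pi X^\top}{N'}+\frac{N'-r'-K}{N'}I_p+E,$$
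where $E$ is the centered version of $Z\Pi^\perp Z^\top/N'$. By (F1), $\mathbb E[\|E\|^2\mid F]\le Cp/N$. The first matrix on the right is positive semidefinite with rank at most $r+K$. Since $V_0$ contains the leading $(r+K)\wedge p$ eigenvectors of $XX^\top$, Weyl's inequality gives $\|P_0^\perp X\Pi\|^2/N'\le2\|E\|$. Using $AF^\top=X\Pi-Z\Pi$, we obtain
$$\frac{\pi_0}2\|P_0^\perp A\|^2\le4\|E\|+\frac2{N'}\|Z\Pi\|_F^2.$$
The variable $\|Z\Pi\|_F^2$ is chi-squared with $p(r'+K)$ degrees of freedom. Hence $\mathbb E[\mathbf 1_{\mathcal E_0}\|P_0^\perp A\|^4]\le Cp/N$. Both $\theta\kappa$ and $\rho^2$ are at most $\|P_0^\perp A\|^2$. Take $\mathcal E=\mathcal E_0$ if $m<\sqrt{Np}$, and $\mathcal E=\mathcal E_0\cap\mathcal L$ otherwise. □

The remaining two lemmas provide the lower bounds. Let $a_k$ and $\pi_k$ be the Gauss–Hermite nodes and weights. For a matrix $T\succeq I_p$ and a vector $b$ with $\|b\|\le1/3$, let $\mathbb P_{T,b}$ be the law of the observed data when
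$$\mu_k=a_kb,\qquad \Sigma=T-bb^\top.$$

**Lemma 6.** *If $\|b\|\vee\|b'\|\le\delta\le1/3$, then*
$$\mathrm{KL}(\mathbb P_{T,b}\|\mathbb P_{T,b'})\le C(m+N\delta^{2D})\|b-b'\|^2.$$

*Proof of Lemma 6.* Multiplying the observations by the contraction $T^{-1/2}$ reduces the claim to $T=I_p$. The Gaussian divergence formula bounds the contribution of each labeled observation by $C\|b-b'\|^2$.

Let $L_b$ be the density of an unlabeled observation relative to $N(0,I_p)$. All function norms below are taken under $N(0,I_p)$. Put $H_{j,b}(x)=\|b\|^j\mathrm{He}_j(b^\top x/\|b\|)$, where $\mathrm{He}_j$ is the monic Hermite polynomial. Mehler's formula and the matching of $2K-1$ moments give
$$L_b=1+\sum_{j\ge2K}\frac{\sum_k\pi_k\mathrm{He}_j(a_k)}{j!}H_{j,b}.$$
Since $\mathbb E[H_{j,b}H_{j,b'}]=j!\,(b^\top b')^j$,
$$\|H_{j,b}-H_{j,b'}\|_2=\sqrt{j!}\,\|b^{\otimes j}-b'^{\otimes j}\|_F\le\sqrt{j!}\,j\delta^{j-1}\|b-b'\|.$$
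Cramér's inequality states that $|\mathrm{He}_j(a)|\le2\sqrt{j!}\,e^{a^2/4}$. Gaussian hypercontractivity states that $\|H\|_4\le3^{j/2}\|H\|_2$ for polynomials of degree $j$ (Janson, 1997, Chapter 5). Therefore
$$\|L_b-L_{b'}\|_4\le C\sum_{j\ge2K}3^{j/2}j\delta^{j-1}\|b-b'\|\le C\delta^D\|b-b'\|.$$
Keeping one mixture component shows that $L_{b'}(x)\ge c\exp(-z^2/16-C|z|)$, where $z$ is the coordinate of $x$ along $b'$. Hence $\|1/L_{b'}\|_2\le C$. By Cauchy–Schwarz, the chi-squared divergence for one unlabeled observation is at most
$$\|L_b-L_{b'}\|_4^2\,\|1/L_{b'}\|_2\le C\delta^{2D}\|b-b'\|^2.$$
Use $\mathrm{KL}\le\chi^2$ and sum over observations. □

**Lemma 7.** *Fix proportions $\boldsymbol\pi$, an integer $d\ge1$, and real numbers $a_k,b_k$ such that*
$$\sum_k\pi_k\{F'(a_k)-b_kF(a_k)\}=0\quad\text{for all polynomials $F$ of degree less than }d. \tag{15}$$
*Over the models in $\mathcal F_r(\theta)$ with these proportions, the minimax risk for $P_s$ is at least $c\Lambda$, where*
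$$\Lambda=1\wedge\frac{p}{\theta^2N^{1/d}M_1^{1-1/d}}\wedge\frac1\theta\sqrt{\frac pN}.$$
*The constant may depend on $d$ and on the numbers $\pi_k,a_k,b_k$.*

*Proof of Lemma 7.* Give all factors strength $\theta$, and let the last $r-1$ loadings be $e_2,\dots,e_r$. Put $H=\operatorname{span}(e_{r+1},\dots,e_p)$. For a unit vector $w\in H$, choose the first loading and the intercepts as
$$u_w=\sqrt{1-\epsilon^2}\,e_1+\epsilon w,\qquad \mu_k=\delta a_ke_1-\lambda b_kw,$$
where, for a small constant $c_1\le1/8$,
$$\epsilon^2=c_1\Lambda,\qquad \lambda^2=\frac{c_1p}{M_1},\qquad \delta=\frac{\theta\epsilon\sqrt{1-\epsilon^2}}\lambda\le\Big(\frac{M_1}N\Big)^{1/(2d)}\le1.$$
Because $u_w^\top u_{w'}\ge0$,
$$\|u_wu_w^\top-u_{w'}u_{w'}^\top\|_F^2\ge2(1-u_w^\top u_{w'})=\epsilon^2\|w-w'\|^2. \tag{16}$$

Let $f$ be the first factor score. An observation has the form $x=x^\circ+\xi w+z_H$, where $x^\circ\in H^\perp$, $\xi=\epsilon f-\lambda b_g$, and $z_H$ is an independent standard Gaussian vector in $H$. The law of $(g,x^\circ,\xi)$ does not depend on $w$. Let $\mathbb P_w$ be the law of the data, and let $\mathbb Q$ be its law with the term $\xi w$ deleted.

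Condition on $x^\circ$ for an unlabeled observation, and on $(g,x^\circ)$ for a labeled one. The conditional chi-squared divergence is $\mathbb Ee^{\xi\xi'}-1$, where $\xi'$ is a conditionally independent copy of $\xi$. Moreover,
$$e^{\xi\xi'}-1\le\xi\xi'+\xi^2e^{\xi^2/2}\,\xi'^2e^{\xi'^2/2}.$$
The chain rule and Jensen's inequality now give
$$\mathrm{KL}(\mathbb P_w\|\mathbb Q)\le m\,\mathbb E\big(\mathbb E[\xi\mid g,x^\circ]\big)^2+N\,\mathbb E\big(\mathbb E[\xi\mid x^\circ]\big)^2+N\,\mathbb E\big[\xi^4e^{\xi^2}\big]. \tag{17}$$
The last expectation is at most $C(\theta^2\epsilon^4+\lambda^4)$, since $\theta\epsilon^2\le1/8$ and $\lambda\le1$.

Put $t=e_1^\top x$ and $s=1+\theta(1-\epsilon^2)$. The other coordinates of $x^\circ$ are independent of $(g,t,\xi)$. Gaussian regression gives
$$\mathbb E[\xi\mid g,x^\circ]=\lambda\{\delta(t-\delta a_g)/s-b_g\},$$
whose second moment is at most $C\lambda^2$. Define $F_t(a)=\exp\{(\delta at-\delta^2a^2/2)/s\}$. By Bayes' rule,
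$$\mathbb E[\xi\mid x^\circ]=\lambda\,\frac{\sum_k\pi_k\{F_t'(a_k)-b_kF_t(a_k)\}}{\sum_k\pi_kF_t(a_k)}.$$
By (15), subtracting the Taylor polynomial of $F_t$ of degree $d-1$ does not change the numerator. On bounded sets of $a$, we have $|F_t^{(d)}(a)|\le C\delta^de^{C|t|}$. The numerator is therefore at most $C\delta^de^{C|t|}$ in absolute value, while the denominator is at least $ce^{-C|t|}$. Since $t$ has Gaussian tails, (17) yields
$$\mathrm{KL}(\mathbb P_w\|\mathbb Q)\le C\{m\lambda^2+N\lambda^2\delta^{2d}+N\lambda^4+N\theta^2\epsilon^4\}\le Cc_1p,$$
with $C$ independent of $c_1$. Finally, $\dim H\ge p/(r+1)$. For small $c_1$, (F3) and (16) prove the lemma. □

*Proof of Theorem 1.* We begin with the upper bound. Let $\mathcal E$ and $\kappa$ be as in Lemma 5(b). Since $V_0\subseteq V_1$,
$$\|P_1^\perp U\|^2\le\kappa,\qquad P_1^\perp\Sigma P_0=P_1^\perp U\Theta U^\top P_0.$$
If $\kappa\le1/2$, then $\Theta U^\top P_0U\Theta\succeq\theta^2I_r/2$. In all cases, therefore,
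$$\|P_1^\perp U\|^2\le2\theta^{-2}\|P_1^\perp\Sigma P_0\|^2+4\kappa^2.$$
Lemmas 4 and 5, with $N_1\le N$, give
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|P_1^\perp U\|^2\big]\le C\Big(\frac p{\theta^2N_1}\wedge\frac1\theta\sqrt{\frac pN}\Big). \tag{18}$$

Suppose $\|P_1^\perp U\|^2\le1/2$. The matrix $P_1\Sigma P_1=P_1+P_1U\Theta U^\top P_1$ then has $r$ eigenvalues at least $1+\theta/2$, and its other eigenvalues are at most one. Its leading projector $\widetilde P$ projects onto the columns of $P_1U$, so $\|\widetilde P-P_s\|_F^2=2\|P_1^\perp U\|_F^2$. By (F2),
$$\|\widehat P-P_s\|_F^2\le C\big(\|P_1^\perp U\|^2+\zeta^2/\theta^2\big).$$
This also holds when $\|P_1^\perp U\|^2>1/2$, because the loss is at most $2r$. Combine it with (18), Lemma 3, and $\mathbb P(\mathcal E^c)\le C/N\le C/(\theta^2N_0)$ to obtain the upper bound.

For the lower bound, take the Gauss–Hermite nodes and weights and set $b_k=a_k$. Gaussian integration by parts shows that (15) holds with $d=D$. Lemma 7 gives the first term of the rate, truncated at one.

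For the second term, let $w=e_{r+1}$ and use the loadings $u_{\pm w},e_2,\dots,e_r$ from the proof of Lemma 7, all with strength $\theta$. Call the two covariances $\Sigma_\pm$. This time choose
$$\epsilon=c_1^2\Big(1\wedge\frac1{\theta\sqrt{N_0}}\Big),\qquad \lambda=\frac{c_1}{\sqrt{M_0}},\qquad \delta=\frac{\theta\epsilon\sqrt{1-\epsilon^2}}\lambda,\qquad b_\pm=\delta e_1\mp\lambda w.$$
The off-diagonal entries of $\Sigma_\pm$ and $b_\pm b_\pm^\top$ cancel. Thus $T=\Sigma_\pm+b_\pm b_\pm^\top\succeq I_p$ is the same for both signs. By (9), $\delta\vee\lambda\le c_1\delta_0$. For small $c_1$, Lemma 6 gives
$$\mathrm{KL}(\mathbb P_{T,b_+}\|\mathbb P_{T,b_-})\le C(m+N\delta_0^{2D})\lambda^2\le Cc_1^2.$$
By (16) and (F3) with $n=1$, the risk is at least $c\{1\wedge(\theta^2N_0)^{-1}\}$. The larger of the two lower bounds has the stated order. □

*Proof of Theorem 2.* Suppose $\kappa\le1/2$ and $\zeta<\tau$. Then $P_1\Sigma P_1$ has $r'$ eigenvalues at least $1+\theta/2\ge1+2\tau$, and the rest are at most one. Weyl's inequality gives $\widehat r=r'$. By Lemmas 3 and 5,
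$$\mathbb P\{\widehat r\ne r'\}\le C\Big(\frac1N+\frac p{\theta^2N}+\frac1{\tau^2N_0}\Big)\le\frac{C\vartheta^2}{\tau^2}.$$

For the converse, we may assume $\theta\le\vartheta/18$. It suffices to find a null law and a mixture of alternatives at total variation distance at most $C\theta/\vartheta$.

If $\sqrt{p/N}\ge N_0^{-1/2}$, we use the standard spiked covariance argument (Cai et al., 2015). Set all intercepts to zero, so that the labels carry no information, and draw the loading $u$ uniformly from $\{\pm p^{-1/2}\}^p$. With $u'$ an independent copy, the divergence from the null satisfies
$$1+\chi^2=\mathbb E\{1-\theta^2(u^\top u')^2\}^{-N/2}\le\mathbb Ee^{N\theta^2(u^\top u')^2}\le(1-2N\theta^2/p)^{-1/2}.$$
The total variation distance is therefore at most $C\theta\sqrt{N/p}$.

Otherwise, (9) gives $\theta\le N_0^{-1/2}/9\le\delta_0^2/9$. Set
$$b=\frac{\delta_0}3e_1,\qquad b'=\sqrt{\delta_0^2/9-\theta}\;e_1,\qquad T=I_p+bb^\top.$$
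The laws $\mathbb P_{T,b}$ and $\mathbb P_{T,b'}$ have within-population covariances $I_p$ and $I_p+\theta e_1e_1^\top$. Since $\|b-b'\|\le3\theta/\delta_0$, Lemma 6 bounds their divergence by $CM_0\theta^2/\delta_0^2=CN_0\theta^2$. Pinsker's inequality completes the proof. □

*Proof of Theorem 3.* First suppose $m\ge p(N/p)^{1/(2K)}$, so that $M_2=m$. Run steps 1–3 of Algorithm 1 with $r=0$. Let $S=N'^{-1}\sum_{i\in\text{fold 2}}x_ix_i^\top$, and define
$$\widehat\Sigma=\widehat\Sigma_1+P_0^\perp(S-\widehat\Sigma_1)P_0^\perp.$$
Then
$$(\widehat\Sigma-\Sigma)P_0=(\widehat\Sigma_1-P_1\Sigma P_1)P_0-P_1^\perp\Sigma P_0.$$
On the event $\mathcal L$ of Lemma 5(a), the norm of this matrix has second moment at most $Cp/N_2$. This follows from Lemmas 3 and 4, since $N_0=N_2$ here.

The remaining block of the error is $P_0^\perp(S-\Sigma)P_0^\perp$. Its norm is at most
$$\Big\|\frac1{N'}\sum_iy_iy_i^\top-\Sigma\Big\|+2\rho\sum_k\Big\|\frac1{N'}\sum_{i:g_i=k}y_i\Big\|+\rho^2,$$
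with sums over fold 2. On $\mathcal L$, its second moment is at most $C\{p/N+(p/m)^2\}$. By (9), $(p/m)^2\le(p/m)\delta_2^2=p/N_2$. Finally, clip the eigenvalues of $\widehat\Sigma$ to $[0,B]$. This at most doubles the error, by Weyl's inequality, and bounds the contribution of $\mathcal L^c$ by $C/N$. All these steps take polynomial time.

For smaller $m$, ignore the labels and compute $\widehat s(v)$ on a $1/4$-net $\mathcal N$ of the unit sphere with at most $9^p$ points. Let $\eta$ be the largest sampling error of the $\widehat\varphi_j$ over $j\le K$ and $v\in\mathcal N$. Hoeffding's inequality and a union bound give $\mathbb E\eta^2\le Cp/N$. Choose a symmetric $\widehat\Sigma$ minimizing $\max_{v\in\mathcal N}|v^\top\widehat\Sigma v-\widehat s(v)|$. By the net property and Lemma 2,
$$\|\widehat\Sigma-\Sigma\|\le4\max_{v\in\mathcal N}|\widehat s(v)-v^\top\Sigma v|\le C(\eta+N^{-1/2})^{1/K}.$$
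Jensen's inequality bounds the risk by $C(p/N)^{1/K}$.

For the lower bound, take $T=I_p$ and $b_w=\delta e_1+\lambda w$ for unit vectors $w\perp e_1$. Here $\delta=c_1\delta_2$ and $\lambda=c_1\sqrt{p/M_2}\le\delta$. For small $c_1$, Lemma 6 and (9) give
$$\mathrm{KL}(\mathbb P_{T,b_w}\|\mathbb P_{T,\delta e_1})\le CM_2\lambda^2=Cc_1^2p.$$
The covariances $\Sigma_w=I_p-b_wb_w^\top$ satisfy $\|(\Sigma_w-\Sigma_{w'})e_1\|=\delta\lambda\|w-w'\|$. By (F3), the risk is at least $c\delta^2\lambda^2\asymp p/N_2$. □

*Proof of Theorem 4.* The general upper bound follows from Theorem 1 with a sufficiently small $\pi_0$. For the lower bound, take $a_k=k$, and let $L_1,\dots,L_K$ be the Lagrange basis polynomials for these nodes. Set $b_k=\pi_k^{-1}\sum_l\pi_lL_k'(a_l)$. Then (15) holds for each $L_k$, and hence holds with $d=K$. Lemma 7 gives the stated bound, because its middle term is the smallest when $\theta=1$.

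Now let $K=2$ and $p\ge N^{1/3}$. We first check that
$$1/N_0\le p/\sqrt{NM_1}. \tag{19}$$
If $M_1=m$, then $pN_0\ge N^{2/3}m^{2/3}\ge\sqrt{Nm}$. If $M_1=\sqrt{Np}$, then $pN_0\ge p\sqrt N\ge N^{3/4}p^{1/4}$. This proves (19).

Equal proportions are the Gauss–Hermite weights. In that case Lemma 7 with $d=3$ gives the lower bound, and (19) shows that the general upper bound matches it.

For unequal proportions, we improve the choice of $\psi$ in the proof of Lemma 4. If the projected intercepts $a_1,a_2$ are within distance $\delta\le1$ on $\mathbb T$, take $\psi(t)=\sin(t-a_1)$. Otherwise take
$$\psi(t)=\frac{\sin((t-a_1)/2)\,\sin((t-a_2)/2)}{(\pi_1-\pi_2)\sin((a_1-a_2)/2)}.$$
The latter is a trigonometric polynomial of degree one. It vanishes at both atoms, has coefficients at most $C/\delta$, and satisfies $\sum_k\pi_k\psi'(a_k)=1/2$. In both cases (14) holds with $D$ replaced by $2$. Lemma 4 therefore holds with $\sqrt{NM}$ in place of $G(M)$. The upper bound argument for Theorem 1, together with (19), gives risk at most $Cp/\sqrt{NM_1}$. This matches the general lower bound. □

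*Proof of Proposition 1.* Put $a=P_s^\perp S_{\rm lab}e_1$ and $b=P_s^\perp S_{\rm mix}e_1$. These vectors are independent. Given the labeled memberships and first coordinates, $a$ is a centered isotropic Gaussian vector in $e_1^\perp$ with coordinate variance $(S_{\rm lab})_{11}/m$. As $p\to\infty$, we have $(S_{\rm lab})_{11}\to2$ and $e_2^\top b\to\operatorname{Var}(g)>0$ in probability, uniformly over the allowed sample sizes. Together with (F1), this shows that with probability at least $1/2$,
$$\|a\|^2\ge p/m,\qquad \|b\|\ge c,\qquad |a^\top b|\le\tfrac12\|a\|\|b\|,\qquad \|S_{\rm lab}\|\vee\|S_{\rm mix}\|\le C.$$
On this event, for all $\alpha\in[0,1]$,
$$\|(S_\alpha P_s-P_sS_\alpha)e_1\|^2=\|\alpha a+(1-\alpha)b\|^2\ge\tfrac12\{\alpha^2\|a\|^2+(1-\alpha)^2\|b\|^2\}\ge cp/m.$$
Since $\widehat P$ commutes with $S_\alpha$, we also have $\|S_\alpha P_s-P_sS_\alpha\|\le2\|S_\alpha\|\|\widehat P-P_s\|$. The claim follows. □

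*Proof of Proposition 2.* Let $\sigma_1=1$ and $\sigma_2=-1$. For unit vectors $w\perp e_1$, take
$$u_w=\sqrt{1-\epsilon^2}\,e_1+\epsilon w,\qquad \mu_k=\sigma_k\big(\sqrt{1-\epsilon^2}\,e_1-\epsilon w\big),\qquad \epsilon^2=c_1p/M_1.$$
The observations have the form used to derive (17), with $\xi=\epsilon(f-\sigma_g)$. That derivation did not use the distribution of $f$. The vector $x^\circ$ depends on the two signs only through $f+\sigma_g$. They are exchangeable, so $\mathbb E[\xi\mid x^\circ]=0$. Since $|\xi|\le2\epsilon$, the divergence in (17) is at most $C(m\epsilon^2+N\epsilon^4)\le Cc_1p$. For small $c_1$, (16) and (F3) give the result. □
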